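# A short convergence proof for approximate proximal algorithms with paramonotonicity and pseudomonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Lai and Yao studied an approximate proximal algorithm that solves a generalized variational inequality in Hilbert space through outer approximations of the feasible set. Their theorem gives weak convergence of asymptotically feasible iterates, provided that the operator is paramonotone and pseudomonotone, the proximal parameters are bounded, the errors are summable, and some solution also satisfies the variational inequality on all the approximating sets. We give a short, self-contained proof in which every estimate comes from one summed identity. The proof also supplies a step missing from the original argument. It extends to the Bregman version of the algorithm when the gradient is weakly sequentially continuous and the starting point and the given solution lie in the domain of the Bregman function. There it removes the assumption that the gradient is uniformly continuous on bounded sets.

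*Keywords:* Generalized variational inequalities; Paramonotone operators; Approximate proximal algorithms; Bregman functions; Weak convergence

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $\Omega\subset H$ is nonempty, closed and convex, and $T:H\to2^H$ has domain $D(T)=\{x:T(x)\neq\emptyset\}$. The generalized variational inequality $\mathrm{GVI}(T,\Omega)$ asks for a point $x^*\in\Omega$ admitting some $u^*\in T(x^*)$ with
$$\langle u^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega. \tag{1.1}$$
We write $S^*$ for the set of solutions.

Iterative methods for (1.1) go back to the 1970s; see Bruck [1] and, for the proximal point method, Rockafellar [2]. Burachik and Iusem [3] analysed a Bregman proximal method under paramonotonicity and pseudomonotonicity. Burachik, Lopes and Svaiter [4] used the same two properties for a method that replaces $\Omega$ by larger sets $\Omega_n$. Inexact proximal steps on such sets were studied by Ceng and Yao [5] and by Ceng, Lai and Yao [6]. We reprove the main result of the last paper, [6, Theorem 2.1], and its Bregman extension, [6, Theorem 3.1].

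The only earlier proof known to us is the one in [6]. It imports four conclusions from a previous paper. These lead to a recursion $a_{n+1}\le(1+b_n)a_n+c_n$ and, through a lemma on such recursions, to the convergence of $\|x_n-x^*\|$. It then identifies the weak accumulation points by a result of Iusem [7, Proposition 4] and ends with Opial's argument [8]. This last step needs a justification that is not given there (see Remark 2.1).

We work with the residuals of the subproblems, which are affine functions of the test point. One identity shows that they are summable at suitable solutions. Since the terms of this series tend to zero, every weak accumulation point is again such a solution. Since the difference of two of these series telescopes, there is only one such point. No recursion, sequence lemma or limit of distances is needed. The only outside facts used are that bounded sequences in $H$ have weakly convergent subsequences and that closed convex sets are weakly closed.

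The simplification lies in this arrangement, and the individual devices are known. Summing a proximal inequality is standard (see, e.g., [9]), and the bound by a running maximum appears in Schmidt, Le Roux and Bach [10, Lemma 1]. Pseudomonotonicity and paramonotonicity are combined as in [3,4,6,7]. Our set $Z$ below reflects the principle that, under paramonotonicity, one dual solution recovers all primal solutions; see Bauschke, Boţ, Hare and Moursi [11, Theorem 5.3 and Remark 5.4]. Our final step is a linear form of Opial's argument.

**Definition 1.1.** The operator $T$ is called

(i) *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in T(x)$ and $v\in T(y)$;

(ii) *paramonotone* on $\Omega$ if it is monotone and, for $x,y\in\Omega$, $u\in T(x)$ and $v\in T(y)$, the equality $\langle u-v,x-y\rangle=0$ forces $u\in T(y)$ and $v\in T(x)$;

(iii) *pseudomonotone* if $D(T)$ is closed and convex and the following holds. Whenever $v_j\in T(y_j)$, $y_j\rightharpoonup p\in D(T)$ and $\limsup_j\langle v_j,y_j-p\rangle\le0$, each $w\in D(T)$ admits some $v\in T(p)$ with
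$$\langle v,p-w\rangle\le\liminf_j\langle v_j,y_j-w\rangle .$$

Here $\rightharpoonup$ denotes weak convergence. A *weak accumulation point* of a sequence is the weak limit of a subsequence.

## 2. Approximate proximal algorithm for $\mathrm{GVI}(T,\Omega)$

The data of the algorithm are closed convex sets $\Omega_n\subset H$, tolerances $\varepsilon_n\ge0$, parameters $\lambda_n$ and error vectors $e_n\in H$. The assumptions are those of [6].

**(A1)** Every $\Omega_n$ contains $\Omega$. Moreover, some $x^*\in S^*$ and $u^*\in T(x^*)$ satisfy $\langle u^*,x-x^*\rangle\ge0$ for all $x\in\bigcup_n\Omega_n$.

**(A2)** $0<\lambda_n\le M$ for a constant $M$, and the numbers $\delta_n:=\varepsilon_n/\lambda_n$ satisfy $\sum_n\delta_n<\infty$.

**Algorithm 2.1** ([6]). Start from $x_0\in\Omega$. For $n\ge1$, choose $x_n\in\Omega_n\cap D(T)$ and $u_n\in T(x_n)$ such that
$$\langle\lambda_n(x_{n-1}-x_n+e_n)-u_n,\;x_n-x\rangle\ge-\varepsilon_n,\qquad\forall x\in\Omega_n. \tag{AP$_n$}$$

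**Definition 2.1.** A sequence is *asymptotically feasible* if it has no weak accumulation point outside $\Omega$.

**Theorem 2.1** ([6, Theorem 2.1]). *Assume (A1), (A2) and $\sum_n\|e_n\|<\infty$. Let $T$ be paramonotone on $\Omega$ and pseudomonotone. Then every asymptotically feasible sequence $\{x_n\}$ produced by Algorithm 2.1 converges weakly to a point of $S^*$.*

**Proof.** Put $g_n=x_{n-1}-x_n+e_n$ and define the residual $r_n(y)=\langle g_n,x_n-y\rangle+\delta_n$. Then
$$r_n(y)-r_n(z)=\langle g_n,z-y\rangle,\qquad\forall y,z\in H, \tag{2.1}$$
and $(\mathrm{AP}_n)$ gives
$$\langle u_n,x_n-y\rangle\le\lambda_nr_n(y),\qquad\forall y\in\Omega. \tag{2.2}$$
With $x^*,u^*$ as in (A1), let
$$Z=\{z\in\Omega:\ u^*\in T(z),\ \langle u^*,z-x^*\rangle=0\},$$
so that $x^*\in Z$. For $z\in Z$ and $x\in\Omega_n$ we have $\langle u^*,x-z\rangle=\langle u^*,x-x^*\rangle\ge0$. Hence $Z\subset S^*$ and, by (2.2) and monotonicity,
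$$\lambda_nr_n(z)\ge\langle u_n,x_n-z\rangle\ge\langle u^*,x_n-z\rangle\ge0,\qquad\forall z\in Z. \tag{2.3}$$

*Step 1: $\{x_n\}$ is bounded, $\|x_n-x_{n-1}\|\to0$, and $\sum_nr_n(z)$ converges for each $z\in Z$.*

Fix $z\in Z$. Summing
$$\langle x_{n-1}-x_n,x_n-z\rangle=\tfrac12\|x_{n-1}-z\|^2-\tfrac12\|x_n-z\|^2-\tfrac12\|x_n-x_{n-1}\|^2$$
gives the identity
$$\tfrac12\|x_N-z\|^2+\sum_{n=1}^N\Big(r_n(z)+\tfrac12\|x_n-x_{n-1}\|^2\Big)=\tfrac12\|x_0-z\|^2+\sum_{n=1}^N\big(\delta_n+\langle e_n,x_n-z\rangle\big). \tag{2.4}$$
By (2.3), every term on the left is nonnegative. The right side is at most $C+ER_N$, where
$$C=\tfrac12\|x_0-z\|^2+\sum_n\delta_n,\qquad E=\sum_n\|e_n\|,\qquad R_N=\max_{1\le n\le N}\|x_n-z\|.$$
Using (2.4) at an index where this maximum is attained, we get $\frac12R_N^2\le C+ER_N$. So $\{R_N\}$ is bounded, and therefore so is the left side of (2.4). All three claims follow.

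*Step 2: every weak accumulation point of $\{x_n\}$ lies in $Z$.*

Let $x_{n_j}\rightharpoonup p$. Then $p\in\Omega$ by asymptotic feasibility, and $p\in D(T)$ because $D(T)$ is closed and convex. Step 1 gives $r_n(x^*)\to0$ and $g_n\to0$, so $r_{n_j}(y)\to0$ for every $y$ by (2.1). Since $0<\lambda_n\le M$, (2.2) yields
$$\limsup_j\langle u_{n_j},x_{n_j}-y\rangle\le0,\qquad\forall y\in\Omega. \tag{2.5}$$
The case $y=p$ allows us to apply pseudomonotonicity with $w=x^*$. By the case $y=x^*$, the resulting $v\in T(p)$ satisfies $\langle v,p-x^*\rangle\le0$. Together with (A1) and monotonicity, this gives
$$0\le\langle u^*,p-x^*\rangle\le\langle v,p-x^*\rangle\le0.$$
Both products vanish, so $u^*\in T(p)$ by paramonotonicity. Thus $p\in Z$.

*Step 3: there is only one weak accumulation point.*

Let $p$ and $q$ be weak accumulation points. By (2.1),
$$\sum_{n=1}^N\big(r_n(p)-r_n(q)\big)=\Big\langle x_0-x_N+\sum_{n=1}^Ne_n,\;q-p\Big\rangle. \tag{2.6}$$
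The left side converges by Steps 1 and 2, and $\sum_ne_n$ converges. Hence $\langle x_N,q-p\rangle$ has a limit. This limit equals both $\langle p,q-p\rangle$ and $\langle q,q-p\rangle$, so $p=q$.

The bounded sequence $\{x_n\}$ therefore converges weakly, and its limit lies in $Z\subset S^*$. $\square$

The next two remarks compare this result with [6]. Neither is needed for the proof.

**Remark 2.1.** In [6], the existence of $\lim_n\|x_n-z\|$ is obtained for solutions $z$ that satisfy (A1). It is then used at accumulation points that have only been shown to lie in $S^*$. Step 2 closes this gap, because every point of $Z$ satisfies (A1). The following example shows that membership in $S^*$ is not enough by itself, so paramonotonicity must be used at this point.

View $H=\mathbb C^2$ as a real Hilbert space, and let $T(a,b)=(b,-a)$ and $\Omega=\mathbb C\times\{0\}$. Then $T$ is monotone and pseudomonotone, and $S^*=\Omega$. Define $x_n=(a_n,b_n)$ by $x_0=(1,0)$, $a_n=\exp(i/n)\,a_{n-1}$ and $b_n=a_{n-1}-a_n$. Take
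$$\Omega_n=\mathbb C\times\{tb_n:0\le t\le1\},\qquad\lambda_n=1,\qquad\varepsilon_n=n^{-2},\qquad e_n=(0,b_n-b_{n-1}).$$
Then $\|e_n\|=O(n^{-2})$, (A2) holds, and (A1) holds with $x^*=u^*=0$. At $x=(a,tb_n)$, the left side of $(\mathrm{AP}_n)$ equals $(1-t)(\cos(1/n)-1)\ge-\varepsilon_n$. The accumulation points are the points $(a,0)$ with $|a|=1$. All of them are solutions, yet $\{x_n\}$ does not converge.

**Remark 2.2.** The definition of monotonicity in [6] is printed for points of $\Omega$. It must be read on $D(T)$, as in Definition 1.1, since the iterates may leave $\Omega$. Otherwise the theorem would fail for $H=\Omega_n=\mathbb R$, $\Omega=\{0\}$ and $T(x)=-x/2$. Indeed, with $\lambda_n=1$, $\varepsilon_n=0$, $e_1=1$ and $e_n=0$ for $n\ge2$, the algorithm produces $x_n=2^n$ for $n\ge1$.

## 3. Extension to the Bregman-function-based algorithm

Let $\Lambda\subset H$ be open and convex. As in [6], let $h=h_0+\frac12\|\cdot\|^2$, where $h_0:\overline\Lambda\to\mathbb R$ is a Bregman function. We use only that $h_0$ is convex and continuous on $\overline\Lambda$ and differentiable on $\Lambda$. The Bregman distance is
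$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,$$
and convexity of $h_0$ gives, for $x\in\overline\Lambda$ and $y\in\Lambda$,
$$D_h(x,y)\ge\tfrac12\|x-y\|^2. \tag{3.1}$$

Two further assumptions are made in [6]. The first, (A3), is uniform continuity of $\nabla h$ on closed bounded sets, and we do not need it. The second is stated there on all of $H$, and we need it only on $\overline\Lambda$.

**(A4)** The map $\nabla h$ is defined on $\overline\Lambda$, and $y_k\rightharpoonup y$ in $\overline\Lambda$ implies $\nabla h(y_k)\rightharpoonup\nabla h(y)$.

Under (A4), inequality (3.1) extends to $y\in\overline\Lambda$ by approximating $y$ in norm from $\Lambda$.

**Algorithm 3.1** ([6]). Start from $x_0\in\Omega$. For $n\ge1$, choose $x_n\in\Omega_n\cap D(T)\cap\Lambda$ and $u_n\in T(x_n)$ such that
$$\langle\lambda_n(\nabla h(x_{n-1})-\nabla h(x_n)+e_n)-u_n,\;x_n-x\rangle\ge-\varepsilon_n,\qquad\forall x\in\Omega_n. \tag{BAP$_n$}$$

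We require $x_0$ and the point $x^*$ of (A1) to lie in $\overline\Lambda$, the domain of $h$. This is tacit in [6], where $D_h(x^*,x_n)$ is evaluated for all $n\ge0$, and it is automatic when $\Lambda=H$.

**Theorem 3.1** ([6, Theorem 3.1], without (A3)). *Assume (A1), (A2), (A4) and $\sum_n\|e_n\|<\infty$, with $x_0,x^*\in\overline\Lambda$. Let $T$ be paramonotone on $\Omega$ and pseudomonotone. Then every asymptotically feasible sequence $\{x_n\}$ produced by Algorithm 3.1 converges weakly to a point of $S^*$.*

**Proof.** Put $g_n=\nabla h(x_{n-1})-\nabla h(x_n)+e_n$, define $r_n$ as before, and replace $Z$ by $Z\cap\overline\Lambda$. This set still contains $x^*$, and (2.1)–(2.3) are unchanged.

*Step 1.* Let $z\in Z$. Expanding the definition of $D_h$ gives the three-point identity of Chen and Teboulle [12]:
$$\langle\nabla h(x_{n-1})-\nabla h(x_n),x_n-z\rangle=D_h(z,x_{n-1})-D_h(z,x_n)-D_h(x_n,x_{n-1}).$$
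Thus (2.4) becomes
$$D_h(z,x_N)+\sum_{n=1}^N\big(r_n(z)+D_h(x_n,x_{n-1})\big)=D_h(z,x_0)+\sum_{n=1}^N\big(\delta_n+\langle e_n,x_n-z\rangle\big).$$
By (3.1), we again have $\frac12R_N^2\le C+ER_N$, now with $C=D_h(z,x_0)+\sum_n\delta_n$. As before, $\{x_n\}$ is bounded, $\|x_n-x_{n-1}\|\to0$, and $\sum_nr_n(z)$ converges.

*Step 2.* If $x_{n_j}\rightharpoonup p$, then $p\in\Omega\cap D(T)\cap\overline\Lambda$, and also $x_{n_j-1}\rightharpoonup p$. Hence $g_{n_j}\rightharpoonup0$ by (A4), and for every $y$,
$$r_{n_j}(y)=r_{n_j}(x^*)+\langle g_{n_j},x^*-y\rangle\to0.$$
This gives (2.5). The argument following (2.5) does not involve $h$, and it shows that $p\in Z$.

*Step 3.* For weak accumulation points $p$ and $q$, identity (2.6) holds with $\nabla h(x_0)-\nabla h(x_N)$ in place of $x_0-x_N$. So $\langle\nabla h(x_N),q-p\rangle$ has a limit. Evaluating it along the two subsequences by (A4), and using (3.1), we get
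$$0=\langle\nabla h(q)-\nabla h(p),q-p\rangle=D_h(p,q)+D_h(q,p)\ge\|p-q\|^2.$$
Thus $p=q$, and $\{x_n\}$ converges weakly to a point of $Z\subset S^*$. $\square$
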